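\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ax}[theorem]{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Reach of Kleinberg's Impossibility Theorem\\ under Continuous Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering axioms name changes of the data that must not change the clustering, and so they turn one labeled data set into many. For data in $\R^m$, K{\l}opotek and K{\l}opotek required Kleinberg's consistency transformation to be carried out by a continuous motion of the points. We determine what becomes of Kleinberg's impossibility theorem under this axiom.

Kleinberg showed that the outputs of a scale-invariant, consistent function form an antichain. For $n$ points in dimension $m\ge2$, we prove that this survives the passage to continuous consistency exactly when $n\le m+1$. For $n\ge m^2+4m+1$ we find its exact replacement: one function can return all members of a family of non-trivial partitions if and only if the members with more than $n-m$ clusters form an antichain. So in the plane, and in no higher dimension, all non-trivial partitions are attainable. Furthermore, every scale-invariant algorithm that returns a bounded number of clusters, at least two, can be made continuously consistent by a change that, with overwhelming probability, affects a bounded number of points of a random sample. For convex clusters the roles of the dimensions are reversed: the antichain restriction holds in the plane and fails from dimension three on.
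\end{abstract}

\section{Introduction}

A clustering algorithm is hard to test, because the right answer for a given input is rarely known. Axioms can help. An axiom saying that some change of the data leaves the partition alone produces a family of test cases from each labeled data set. But the axioms must be satisfiable together, and those of the best known system, due to Kleinberg \cite{Kleinberg}, are not. No function is rich, scale-invariant and consistent.

Ways around this theorem have been found for a fixed number of clusters \cite{Zadeh}, for quality measures \cite{BenDavid}, for graphs \cite{Laarhoven,Strazzeri} and for hierarchies \cite{Carlsson,Kuroda}. Placing the data in $\R^m$, where algorithms like $k$-means work, does not by itself remove the contradiction \cite{KKdisc,KKrich}. The proofs, however, let points jump to new positions. K{\l}opotek and K{\l}opotek \cite{KK} argued that in Euclidean space the points should move continuously, and they formulated continuous consistency (Property~\ref{ax:cont}). They found clusterings that cannot be moved at all, and went on to replace consistency by other axioms. This left the basic question undecided. Does the contradiction persist under continuous consistency, and how much richness can be had?

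We answer this question in every dimension $m\ge 2$, once the number $n$ of points is at least $m^2+4m+1$. Apart from the two trivial partitions, the only restriction concerns partitions with more than $n-m$ clusters (Theorem~\ref{thm:main}). Kleinberg's restriction first breaks at $n=m+2$ (Theorem~\ref{thm:threshold}). The functions satisfying the axioms can follow any given scale-invariant algorithm up to a few points (Theorem~\ref{thm:repair}). We also locate the part of the contradiction that remains (Theorems~\ref{thm:loose} and~\ref{thm:convex}), and for planar data in general position we determine exactly which distances a continuous transformation can change (Theorem~\ref{thm:plane}).

\section{Previous Work}

Let $S=\{1,\dots,n\}$. In \cite{Kleinberg}, a \emph{clustering function} $f$ assigns a partition of $S$ to each distance function $d$ on $S$, distinct elements being at positive distance. We write $|\Gamma|$ for the number of clusters of a partition $\Gamma$. A pair of elements is \emph{inner} for $\Gamma$ if it lies in one cluster, and \emph{outer} otherwise.

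\begin{ax}
$f$ is \emph{rich} if it returns every partition of $S$.
\end{ax}

\begin{ax}
$f$ is \emph{scale-invariant} if $f(\alpha d)=f(d)$ for all $d$ and all $\alpha>0$.
\end{ax}

\begin{ax}
Call $d'$ a \emph{$\Gamma$-transformation} of $d$ if $d'\le d$ on inner pairs and $d'\ge d$ on outer pairs. $f$ is \emph{consistent} if $f(d)=\Gamma$ implies $f(d')=\Gamma$ for all such $d'$.
\end{ax}

A family of partitions is an \emph{antichain} if no member refines another. The impossibility theorem follows from an exact description of the possible outputs.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{Kleinberg}}]\label{thm:kleinberg}
The ranges of scale-invariant, consistent functions are exactly the non-empty antichains.
\end{theorem}

The proof carries over to data in $\R^m$ if jumps are allowed \cite[Section 3]{KKrich}. For continuous transformations, three geometric observations are made in \cite{KK}. Interpenetrating concave clusters cannot be moved (Theorem 18 there, argued in the plane). Certain convex clusters cannot be moved apart by translations (Theorem 20). The clusters of $k$-means can always be moved apart (Theorem 21). We build on the first and the third.

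\section{Preliminaries}

Fix $m\ge2$.\footnote{On the line a continuous motion cannot change the order of the points, so any function of that order is continuously consistent.} A \emph{data set} is a tuple $X=(x_1,\dots,x_n)$ of distinct points of $\R^m$, with distances $d_X(i,j)=\|x_i-x_j\|$. From now on a clustering function is defined on all data sets, and $f(X)$ depends only on $d_X$. Two data sets are \emph{similar} if their distances are proportional. $X$ is in \emph{general position} if no hyperplane contains $m+1$ of its points.

\begin{definition}[{\cite[Definition 13]{KK}}]
A \emph{continuous $\Gamma$-transformation} is a continuous path of data sets $X_t$, $0\le t\le1$, along which every inner distance is non-increasing and every outer distance is non-decreasing. It is an \emph{outer} transformation if the inner distances are constant.
\end{definition}

\begin{ax}[{\cite[Property 14]{KK}}]\label{ax:cont}
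$f$ is \emph{continuously consistent} if $f(X_0)=\Gamma$ implies $f(X_t)=\Gamma$ along every continuous $\Gamma$-transformation.
\end{ax}

We call $f$ \emph{admissible} if it is scale-invariant and continuously consistent. Property~\ref{ax:cont} is read literally: it asks nothing of a clustering that cannot be moved.

\begin{definition}
A partition $\Gamma$ is \emph{trivial} if $|\Gamma|\in\{1,n\}$, \emph{coarse} if $2\le|\Gamma|\le n-m$, and \emph{fine} if $|\Gamma|>n-m$.
\end{definition}

We write $\Gamma_e$ for the partition whose only non-singleton cluster is the pair $e$. It is fine.

\begin{definition}
A clustering $(X,\Gamma)$ is
\begin{itemize}
\item \emph{convex} if the convex hulls of its clusters are pairwise disjoint;
\item \emph{well separated} if each outer distance is at least four times each inner distance;
\item \emph{loose} if some continuous $\Gamma$-transformation makes it well separated;
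\item \emph{locked} if no continuous $\Gamma$-transformation starting at $X$ changes any distance.
\end{itemize}
\end{definition}

\begin{definition}
Disjoint non-empty sets $A,B\subset S$ \emph{overlap} in $X$ if no hyperplane has $A$ in one of its closed half-spaces and $B$ in the other. The \emph{blocks} of $(X,\Gamma)$ are obtained from the clusters by merging two overlapping sets for as long as this is possible. A block is \emph{composite} if it contains more than one cluster.
\end{definition}

Overlap means that $0$ is interior to the convex hull of $\{x_a-x_b:a\in A,\ b\in B\}$, so it is an open condition. It persists when $A$ and $B$ are enlarged, so the order of merging does not matter.

We will often use the following identity, valid for probability vectors $\alpha$ on $A$ and $\beta$ on $B$:
\begin{multline}\label{eq:id}
\Big\|\sum_{a\in A}\alpha_ax_a-\sum_{b\in B}\beta_bx_b\Big\|^2
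=\sum_{a\in A,\,b\in B}\alpha_a\beta_b\|x_a-x_b\|^2\\
-\sum_{\{a,a'\}\subset A}\alpha_a\alpha_{a'}\|x_a-x_{a'}\|^2
-\sum_{\{b,b'\}\subset B}\beta_b\beta_{b'}\|x_b-x_{b'}\|^2 .
\end{multline}
It shows in particular that a $\Gamma$-transformation does not decrease the distance between the hulls of two clusters, a fact noted in \cite[Lemma 7]{KKrich}.

\section{Main results}

\subsection{Attainable Richness}

The counterpart of Theorem~\ref{thm:kleinberg} in dimension $m$ is as follows.

\begin{theorem}\label{thm:main}
(a) An admissible function that returns a trivial partition is constant. The fine partitions returned by an admissible function form an antichain.

(b) Let $n\ge m^2+4m+1$ and let $\mathcal A$ be any antichain of non-trivial fine partitions. Then some admissible function returns every member of $\mathcal A$ and every coarse partition, each on a non-empty open set of data sets.
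\end{theorem}
Part (a) is proved in Section~\ref{sec:loose} and part (b) in Section~\ref{sec:rich}.

For such $n$, an admissible function can therefore return all partitions into $2,\dots,\ell$ clusters if and only if
\[
\ell\le n-m+1 .
\]
Under Kleinberg's original axiom, even $\ell=3$ is impossible. In the plane the three axioms become compatible as soon as the two trivial partitions are exempted from richness. In no higher dimension do they.

The point at which Kleinberg's restriction breaks can be found with no assumption on $n$.

\begin{theorem}\label{thm:threshold}
The range of every admissible function is an antichain if and only if $n\le m+1$.
\end{theorem}
The proof is in Section~\ref{sec:rich}.

\subsection{Repairing an Arbitrary Algorithm}

Admissible functions need not be far from those in practical use. In the next theorem, $h$ may be $k$-means with any scale-invariant rule for choosing $k$.

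\begin{theorem}\label{thm:repair}
Let $n\ge4m+2$ and let $h$ be any scale-invariant clustering function. There is an admissible $f$ that returns every coarse partition and has the following property. Let $X$ consist of $n$ independent draws from any distribution that gives no mass to hyperplanes, and put $k=|h(X)|$. Outside an event of probability at most $2n^{m+1}2^{-n}$, whenever $k\ge2$:

(a) if some cluster of $h(X)$ has $k-1$ of its points in the interior of its convex hull, then $f(X)$ arises from $h(X)$ by reassigning $k-1$ points;

(b) if $n\ge k(k-1)(m+2)$, then $f(X)$ arises from $h(X)$ by reassigning at most $(k-1)(\lfloor m/2\rfloor+1)$ points.
\end{theorem}
The proof is in Section~\ref{sec:rich}.

\subsection{Where the Contradiction Remains}

\begin{theorem}\label{thm:loose}
Let $f$ be admissible. The partitions $f(X)$ for which $(X,f(X))$ is loose form an antichain. A clustering $(X,\Gamma)$ is loose in each of these cases: $\Gamma$ is fine; $X$ lies in a hyperplane; $\Gamma$ assigns each point to a nearest one of $|\Gamma|$ distinct centers.
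\end{theorem}
The proof is in Section~\ref{sec:loose}. The last case is the construction of \cite[Theorem 21]{KK}.

It follows that the reassignments in Theorem~\ref{thm:repair} cannot be avoided. Sample $n$ points uniformly from three unit balls whose centers are at mutual distance $10$. Obtain a sample from a two-ball distribution by translating the third ball onto the second. If all three balls are hit, the two true clusterings are well separated and one strictly refines the other. So the probabilities that an admissible function fails to recover them exactly add up to at least $1-3(2/3)^n$. Yet single linkage cut at one third of the diameter recovers both. By Theorem~\ref{thm:repair}, some admissible function then misplaces at most two points, with probability tending to one.

In the plane, loose and locked clusterings can be recognized from convex hulls alone.

\begin{theorem}\label{thm:plane}
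Let $m=2$.

(a) If $(X,\Gamma)$ is convex, then for every $R$ some continuous outer $\Gamma$-transformation makes all outer distances exceed $R$.

(b) Let $X$ be in general position and $\Gamma$ arbitrary. The distance between two points is kept by all continuous $\Gamma$-transformations if and only if the points lie in one composite block. The clustering is loose if and only if it is convex, and locked if and only if $S$ is a composite block.
\end{theorem}
The proof is in Section~\ref{sec:plane}. Part (a) rests on the expansive motions of Connelly, Demaine and Rote \cite{CDR}. It shows that the planar obstruction in \cite[Theorem 20]{KK} disappears once clusters may rotate as well as translate.

Say that $f$ returns $\Gamma$ \emph{convexly} if $f(X)=\Gamma$ for some convex $(X,\Gamma)$.

\begin{theorem}\label{thm:convex}
(a) For $m=2$, the partitions returned convexly by an admissible function form an antichain.

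(b) For $m\ge3$, the same holds for those among them that are fine or have at most two non-singleton clusters. If $n\ge3(m+1)^2$, the function in Theorem~\ref{thm:main}(b) can be chosen to return convexly every coarse partition with at least three non-singleton clusters.

(c) For $m\ge3$ and $n\ge m+3$, there is an admissible function whose range is not an antichain, although its clustering is convex on every data set in general position.
\end{theorem}
The proof is in Section~\ref{sec:plane}.

\section{Loose Clusterings - Proofs}\label{sec:loose}

\begin{proof}[Proof of Theorem~\ref{thm:loose} and of Theorem~\ref{thm:main}(a)]
As in Kleinberg's proof, we look for one data set on which two nested partitions are both forced. Here it must be reached continuously.

The \emph{rate} of a distance is its logarithmic derivative. Suppose that along a piecewise smooth path $X_t$ the inner rates are at most a constant $s$ and the outer rates are at least $s$. Then $e^{-st}X_t$ is a continuous $\Gamma$-transformation. By scale invariance, $f(X_0)=\Gamma$ implies $f(X_t)=\Gamma$.

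Let $f(X)=\Gamma$ with $(X,\Gamma)$ loose. We may assume that it is well separated. Let $C(i)$ be the cluster of $i$. We consider pairs $(p,y)$, where $p=(p_C)_{C\in\Gamma}$ are distinct points and $y=(y_i)_{i\in S}$ are vectors that are distinct within each cluster. Write $[p,y]$ for the tuple $(p_{C(i)}+y_i)_{i\in S}$.

\emph{Step 1: shrinking the clusters.} Write $X=[p^0,y^0]$, with $p^0_C$ a data point of $C$. Let $D$ be the largest inner distance, or $0$ if there is none. Along $[p^0,e^{-t}y^0]$ the inner rates are $-1$. An outer distance is positive, is at least $4D-2D$, and changes at speed at most $2D$. Its rate is thus at least $-1$. Hence $f([p^0,\varepsilon y^0])=\Gamma$ for $0<\varepsilon\le1$.

\emph{Step 2: moving small clusters.} Let $K\ge1$. Call a piecewise linear path $(p(t),y(t))$, $0\le t\le1$, starting at $(p^0,y^0)$ \emph{$K$-tame} if
\[
\|\dot p_C\|,\ \|y_i\|,\ \|\dot y_i\|\le K,\qquad \|p_C-p_{C'}\|\ge 1/K\quad(C\ne C'),
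\]
and the rate of $\|y_i-y_j\|$ is at most $K$ for inner pairs. Put $L=K+6K^2$, take $0<\varepsilon\le1/(2L+2)$, and follow $[p(t),\varepsilon e^{-Lt}y(t)]$. Its inner rates are at most $K-L=-6K^2$. An outer distance is at least $1/K-2\varepsilon K\ge1/(2K)$ and changes at speed at most $2K+2\varepsilon(L+1)K\le3K$. Its rate is thus at least $-6K^2$. Therefore
\begin{equation}\label{eq:reach}
f([p(1),\varepsilon y(1)])=\Gamma\qquad\text{for }0<\varepsilon\le\varepsilon_K:=\frac{e^{-L}}{2L+2}.
\end{equation}
The pairs $(p,y)$ form the complement of finitely many subspaces of codimension $m\ge2$. So each of them is the end of a path that is $K$-tame for some $K$.

A trivial partition is always well separated. If $|\Gamma|=1$, apply \eqref{eq:reach} with $p(1)=0$ and $y(1)$ an arbitrary data set. If $|\Gamma|=n$, apply it with $y(1)=0$ and $p(1)$ arbitrary. In both cases $f$ is constant.

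\emph{Step 3: two nested partitions.} Suppose that a strict refinement $\Gamma'$ of $\Gamma$, with clusters $C'(i)$, is also returned in a loose clustering. Choose distinct points $p_C$ for $C\in\Gamma$, distinct $q_{C'}$ for $C'\in\Gamma'$, and distinct $z_i$ for $i\in S$. Put $y^\eta_i=q_{C'(i)}+\eta z_i$. Fix $\eta_1>0$ such that $y_i^\eta\ne y_j^\eta$ whenever $C'(i)\ne C'(j)$ and $0\le\eta\le\eta_1$.

Follow a tame path to $(p,y^{\eta_1})$, and then lower the parameter linearly to any $\eta\in(0,\eta_1]$. On the second part, $\|y_i-y_j\|$ does not increase if $C'(i)=C'(j)$, and is bounded away from zero otherwise. So one $K$ serves for all $\eta$. Fix $\varepsilon\le\varepsilon_K$ so small that the points $p_C+\varepsilon q_{C'}$, $C'\subseteq C$, are distinct. By \eqref{eq:reach}, $f$ returns $\Gamma$ on
\[
\big(p_{C(i)}+\varepsilon q_{C'(i)}+\varepsilon\eta z_i\big)_{i\in S}
\]
for all $\eta\in(0,\eta_1]$. By \eqref{eq:reach} applied to $\Gamma'$, it returns $\Gamma'$ there for small $\eta$. This contradiction proves the antichain claim.

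\emph{Step 4: the three loose cases.} Suppose there are distinct vectors $a_C$ with
\[
\ip{a_{C(i)}-a_{C(j)}}{x_i-x_j}\ge0\qquad\text{for all }i,j.
\]
Translating each cluster $C$ by $ta_C$ keeps the inner distances and increases the outer ones without bound, so $(X,\Gamma)$ is loose. For a nearest-center partition, the centers are such vectors.

In the other two cases some unit vector $u$ is orthogonal to all inner differences $x_i-x_j$. For fine $\Gamma$ this is because they span a space of dimension at most $n-|\Gamma|<m$. Then $\ip{u}{x_i}$ is constant on each cluster. List the clusters in non-decreasing order of this value, and give the $j$-th one the vector $ju$.
\end{proof}

\section{Locked Clusterings - Proofs}\label{sec:locked}

The first lemma extends the planar four-point argument of \cite[Theorem 18]{KK}.

\begin{lemma}\label{lem:overlap}
(a) Consider a continuous path of data sets along which distances within $A$ and within $B$ are non-increasing, and distances between $A$ and $B$ are non-decreasing. If $A$ and $B$ overlap at some time, then all distances in $A\cup B$ are constant along the whole path.

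(b) A continuous $\Gamma$-transformation keeps all distances within a composite block.

(c) Suppose the points $x_i$, $i\in T$, affinely span $\R^m$, and $\sum_T\lambda_i=0$, $\sum_T\lambda_ix_i=0$, with all $\lambda_i\ne0$. Then $\{i:\lambda_i>0\}$ and $\{i:\lambda_i<0\}$ overlap.
\end{lemma}

\begin{proof}
(a) Let $A,B$ overlap at time $s$. Then $0$ is a convex combination of the $x_a-x_b$ with all weights positive. The marginals of these weights are positive vectors $\alpha,\beta$ for which \eqref{eq:id} vanishes at time $s$. The left side of \eqref{eq:id} is non-negative, and each term on the right, taken with its sign, is non-decreasing in time. So each term is constant on $[0,s]$.

Let $s^*$ be the supremum of the times of overlap. By continuity the distances are constant on $[0,s^*]$, so $A,B$ overlap at $s^*$. Overlap is an open condition, so $s^*=1$.

(b) Apply (a) at each merge. Each of the two merged sets is a cluster or, by induction, has constant distances. All pairs between them are outer.

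(c) Let an affine function $\phi$ be non-negative on the first set and non-positive on the second. Since $\sum_T\lambda_i\phi(x_i)=0$, it vanishes at all these points, and hence identically.
\end{proof}

A small example shows how this evades Kleinberg's argument. Let $\rho(X)$ be the distance from $x_{m+2}$ to the complement of the hull of $x_1,\dots,x_{m+1}$. Return the clusters $\{1,\dots,m+1\}$ and $\{m+2\}$, and cluster the other points by single linkage with threshold $\rho(X)$. This function is scale-invariant. By Lemma~\ref{lem:overlap}(a), no continuous transformation of its output changes $\rho$. Single linkage with a fixed threshold is consistent, so the function is admissible. It returns every partition of the other $n-m-2$ points. The first $m+2$ points act as a unit of length that the transformations cannot alter.

Two overlapping clusters have at least $m+2$ points between them. To lock every coarse partition we need a device that also works for small clusters.

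\begin{lemma}\label{lem:core}
Let $\Gamma$ be coarse. Choose integers $0\le r_C\le|C|-1$ with sum $m$, and a decomposition $\R^m=\bigoplus_{C\in\Gamma}E_C$ with $\dim E_C=r_C$. If $r_C>0$, put $r_C+1$ elements of $C$ at the vertices of a simplex that spans $E_C$ and has its gravity center at $0$. Call these elements, at most $2m$ in all, the \emph{core}. Put all other elements at $0$. The resulting tuple $X^0$ has an open neighborhood $U_\Gamma$ such that $(X,\Gamma)$ is locked for every data set $X\in U_\Gamma$.
\end{lemma}

The integers $r_C$ exist because $\sum_C(|C|-1)=n-|\Gamma|\ge m$. The proof is an instance of the stress criterion for tensegrities of Roth and Whiteley \cite{RW}. We give it directly, since points of $X^0$ may coincide.

\begin{proof}
Let $v=(v_i)$ be such that $\ip{x^0_i-x^0_j}{v_i-v_j}$ is non-positive on inner pairs and non-negative on outer pairs. Differentiate \eqref{eq:id} at $X^0$ in the direction $v$, for two clusters $A,B$ with uniform weights. All gravity centers are at $0$, so the left side has derivative zero. Each signed term on the right has non-negative derivative, so all these derivatives vanish. As $|\Gamma|\ge2$, we obtain
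\[
\ip{x_i^0-x_j^0}{v_i-v_j}=0\qquad\text{for all }i,j.
\]
With $u_i=x_i^0-x_1^0$ and $w_i=v_i-v_1$, this gives $\ip{u_i}{w_j}+\ip{u_j}{w_i}=0$ for all $i,j$. The $u_i$ contain a basis of $\R^m$. Define a linear map $J$ on this basis by $Ju_l=w_l$. Then $J$ is skew-symmetric, and testing against the basis gives $w_i=Ju_i$ for every $i$. So $v_i=Jx_i^0+b$ for some vector $b$.

We claim that $X^0$ has an open neighborhood $U_\Gamma$ in which any two data sets related by a $\Gamma$-transformation are congruent. Otherwise there are $X^\nu,Y^\nu\to X^0$ with $Y^\nu$ a $\Gamma$-transformation of $X^\nu$ that is not congruent to it. Replace $Y^\nu$ by its congruent copy nearest to $X^\nu$ in $\R^{mn}$. It still tends to $X^0$, and by minimality
\[
\sum_i\ip{y_i^\nu-x_i^\nu}{Jy_i^\nu+b}=0
\]
for all skew-symmetric $J$ and all $b$. Let $v$ be a limit point of the unit vectors $(Y^\nu-X^\nu)/\|Y^\nu-X^\nu\|$. It is orthogonal to every tuple $(Jx_i^0+b)$. On the other hand, the formula
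\[
d_Y(i,j)^2-d_X(i,j)^2=\ip{(y_i-y_j)+(x_i-x_j)}{(y_i-x_i)-(y_j-x_j)}
\]
shows that $v$ satisfies the sign conditions of the first paragraph. So $v$ is itself such a tuple, and $v=0$, a contradiction.

Finally, suppose a continuous $\Gamma$-transformation from $X\in U_\Gamma$ changes a distance. Let $s<1$ be the last time at which $X_s$ is congruent to $X$. After applying an isometry to the path, $X_s=X$. For $t$ slightly above $s$, the data set $X_t$ lies in $U_\Gamma$ and contradicts the claim.
\end{proof}

\section{Richness and Repair - Proofs}\label{sec:rich}

One cannot simply return a locked clustering on every input, since on data lying in a hyperplane all clusterings are loose. Whatever is returned there spreads along continuous transformations to open sets of data. We therefore start from a consistent function $g$, find a region that its transformations cannot enter, and change $g$ only in that region.

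\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each pair $e$ that is inner for no member of $\mathcal A$, add $\Gamma_e$ to $\mathcal A$. The result is again an antichain of non-trivial fine partitions. Now every pair is inner for some member.

\emph{Step 1: a consistent function.} We use a lexicographic variant of the construction in \cite[Theorem 3.2]{Kleinberg}. Order the pairs by increasing distance, breaking ties by a fixed order. Of two partitions, prefer the one for which the first pair on which they differ is inner. This is a linear order. Let $g(X)$ be the best member of $\mathcal A$. Then $g$ is scale-invariant, and a shortest pair of $X$ is inner for $g(X)$.

To see that $g$ is consistent, let $\Gamma=g(X)$, let $\Gamma'$ be another member, and let $e$ be the first pair on which they differ. So $e$ is inner for $\Gamma$. A $\Gamma$-transformation does not lengthen $e$, and does not shorten any pair that is inner for $\Gamma'$ and outer for $\Gamma$. Thus $e$ still precedes all those pairs, and $\Gamma$ is still preferred.

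\emph{Step 2: the region.} Let $\delta(X)$ be the least distance in $X$. Choose $0<\eta<1$ such that any $m+1$ points with all distances in $[1,1+\eta]$ are affinely independent. This is possible by continuity of the Gram determinant at the regular simplex. Call a set of $m+1$ data points \emph{tight} if its diameter is less than $(1+\eta)\delta(X)$. Define
\[
V=\{X:\ X\text{ has two disjoint tight sets, neither containing an inner pair of }g(X)\}.
\]
This set is invariant under similarity and has three further properties.

(V1) \emph{If $Y$ is a $g(X)$-transformation of $X$ and $Y\in V$, then $X\in V$.} We have $g(Y)=g(X)$. A shortest pair of $X$ is inner, so $\delta(Y)\le\delta(X)$. A set without inner pairs has no larger diameter in $X$ than in $Y$. So if it is tight in $Y$, it is tight in $X$.

(V2) \emph{Every $X\in V$ has a locked clustering.} Each point lies outside one of the two tight sets, so it is an affine combination of the other points. Thus no coordinate vanishes identically on the linear space of affine dependences of $X$, and some dependence has no zero coordinate. By Lemma~\ref{lem:overlap}, its signs give a locked partition into two clusters.

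(V3) \emph{If $X$ has $m+1$ pairwise disjoint tight sets, then $X\in V$.} The partition $g(X)$ has at most $n-|g(X)|\le m-1$ pairwise disjoint inner pairs. So at least two of the sets contain none.

\emph{Step 3: data sets for the coarse partitions.} Let $\Gamma$ be coarse, and take $X^0$ from Lemma~\ref{lem:core}. At least $n-2m\ge(m+1)^2$ elements lie outside the core. Move them to distinct points near $0$, so that $(m+1)^2$ of them form $m+1$ regular simplices whose common side is the least distance in the data set. These simplices stay tight under small perturbations. By (V3) we obtain a non-empty open set $W_\Gamma\subset U_\Gamma\cap V$.

Pick pairwise non-similar members of the finitely many sets $W_\Gamma$. The vector $d_X/\delta(X)$ is continuous in $X$. So we can shrink the $W_\Gamma$ around these members until no member of one is similar to a member of another.

\emph{Step 4: the function.} Fix an order of all partitions and put
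\[
f(X)=\begin{cases}
g(X)&\text{if }X\notin V,\\
\Gamma&\text{if $X$ is similar to a member of }W_\Gamma,\\
\text{the first $\Gamma$ with $(X,\Gamma)$ locked}&\text{otherwise.}
\end{cases}
\]
By (V2) this is well defined, and it is invariant under similarity. On $V$ the returned clustering is locked, so continuous consistency holds there. A continuous $g(X)$-transformation of $X\notin V$ stays outside $V$ by (V1), and $g$ is constant along it. Hence $f$ is admissible.

Each coarse $\Gamma$ is returned on $W_\Gamma$. For $\Gamma\in\mathcal A$, consider the data sets in which all inner distances are smaller than all outer ones, and one distance is less than half of every other. They form a non-empty open set. They have no tight set, since a tight set has at least three points and $\eta<1$. So $f=g$ on them. As $\mathcal A$ is an antichain, every other member separates some inner pair of $\Gamma$. Hence $g$ returns $\Gamma$.
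\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $n\le m+1$, every partition with at least two clusters is fine, and Theorem~\ref{thm:main}(a) applies.

If $n\ge m+2$, Lemma~\ref{lem:core} gives a locked $(X^*,\Gamma^*)$ with $\Gamma^*$ coarse. Let $e(X)$ be the first pair, in a fixed order, that minimizes $d_X(e)/d_{X^*}(e)$. Put $f(X)=\Gamma^*$ if $X$ is similar to $X^*$, and $f(X)=\Gamma_{e(X)}$ otherwise.

In the second case some pair has a strictly larger ratio than $e(X)$. A $\Gamma_{e(X)}$-transformation preserves both this fact and the pair $e(X)$. So $f$ is admissible. It returns every $\Gamma_e$, as one sees by making $e$ very short. For $e$ inner for $\Gamma^*$, the partition $\Gamma_e$ strictly refines $\Gamma^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Let $H_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $H_2=S\setminus H_1$. This time let $V$ consist of the data sets in which $H_1$ and $H_2$ overlap. Outside $V$ put $f(X)=\{H_1,H_2\}$. By Lemma~\ref{lem:overlap}(a), a continuous transformation of this clustering cannot enter $V$. So any similarity-invariant choice of locked clusterings on $V$ makes $f$ admissible. We make this choice in three cases.

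\emph{Richness.} Let $\Gamma$ be coarse and take $X^0$ from Lemma~\ref{lem:core}. Since $n\ge4m+2$, each half has an element outside the core, and one half has at least $m+1$ such elements. Put $m+1$ of them at the vertices of a small simplex near $0$. Put a non-core element of the other half at its center, one more non-core element at the midpoint of an edge, and the remaining ones at other distinct points near $0$. This gives $X_\Gamma\in U_\Gamma\cap V$ that is not in general position. By varying the sizes of the simplices, make the $X_\Gamma$ pairwise non-similar. Put $f=\Gamma$ on the data sets similar to $X_\Gamma$.

\emph{Repair.} Let $X\in V$ be in general position, with $k=|h(X)|\ge2$. All choices below are made by smallest indices. Under the hypothesis of (a), give one of the interior points of the cluster $C$ in question to each other cluster. The hull of $C$ does not change.

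Otherwise, under the hypothesis of (b), a largest cluster $C$ contains $k-1$ disjoint sets of $m+2$ points, one for each other cluster. By general position, each such set has an affine dependence with no zero coefficient. By Lemma~\ref{lem:overlap}(c) it splits into two overlapping parts. Give a part with at most $\lfloor m/2\rfloor+1$ points to the corresponding cluster.

In both cases what remains of $C$ overlaps every other cluster. So $S$ is a composite block, and the new clustering is locked. Let it be $f(X)$.

\emph{All other $X\in V$.} Put $f(X)=\{H_1,H_2\}$, which is locked.

It remains to bound the probability that $X\notin V$. The sample is almost surely in general position. If $X\notin V$, a hyperplane weakly separates the halves. It contains at most $m$ data points, and these are affinely independent, so a nearby hyperplane separates the halves strictly. For $n$ points in general position, the number of subsets that can be strictly separated from their complements is $2\sum_{i=0}^m\binom{n-1}{i}\le2n^m$ \cite{Cover}. Given the unordered sample, the points indexed by $H_1$ are uniformly distributed over $\binom{n}{\lfloor n/2\rfloor}\ge2^n/n$ subsets. The probability is therefore at most $2n^{m+1}2^{-n}$.
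\end{proof}

\section{Planar and Convex Clusterings - Proofs}\label{sec:plane}

The next lemma is essentially due to Connelly, Demaine and Rote \cite{CDR}; see also \cite{RSS}. For completeness we give their Maxwell--Cremona argument in the form needed here.

\begin{lemma}\label{lem:cdr}
In a convex planar clustering, the clusters can be given infinitesimal rigid motions under which every outer distance has positive derivative.
\end{lemma}

\begin{proof}
Enclose the clusters in pairwise disjoint convex polygons with non-empty interiors, and triangulate each polygon by diagonals. Call the sides and diagonals \emph{bars}. Call the segments joining vertices of different polygons \emph{struts}. It suffices to find velocities $v_p$ of the vertices with $\ip{p-q}{v_p-v_q}$ zero on bars and positive on struts. Each triangulated polygon then moves rigidly, and \eqref{eq:id} passes the strict inequality from the vertices to all points of the polygons.

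Suppose there are no such velocities. By Motzkin's theorem of the alternative, there are weights $\omega_e$ on the edges (bars and struts) such that
\begin{equation}\label{eq:stress}
\sum_q\omega_{pq}(q-p)=0\qquad\text{at each vertex }p,
\end{equation}
and the strut weights are non-negative and not all zero. Choose axes so that the vertices have distinct first coordinates. For an edge $e=pq$ with $p^1<q^1$, put $\ell_e(z)=\det(q-p,z-p)$, which is positive above the line of $e$. Define
\[
\varphi(z)=\sum_{e=pq:\ p^1\le z^1<q^1}\omega_e\max(\ell_e(z),0).
\]
Consider the terms of the edges at a vertex $p$. They tend to $0$ at $p$, and they vanish near any point straight below $p$. Near a point straight above $p$, the terms present on the right and those present on the left add up to the same affine function, by \eqref{eq:stress}. Hence $\varphi$ is continuous, and near any point $z$ other than a vertex,
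\begin{equation}\label{eq:local}
\varphi=\text{an affine function}+\sum_{e\ni z}\omega_e\max(\ell_e,0).
\end{equation}
Outside the convex hull of all polygons, $\varphi$ is locally affine. It vanishes far to the left, so it vanishes on that whole connected set. Let $\Omega$ be the complement of the union of the polygons. It is connected and meets no bar, so $\varphi$ is locally convex on $\Omega$.

Every point $z$ is the midpoint of a segment on which $\varphi$ is convex. If $z$ is not a vertex, at most one bar contains it. Take a short segment along that bar, or in any direction if there is none, and use \eqref{eq:local}. If $z$ is a vertex, take a line that meets its polygon only at $z$. A small open half-disc centered at $z$ on the far side of this line lies in $\Omega$. So $\varphi$ is convex on the half-disc, and by continuity on its diameter.

If $\varphi$ had a positive maximum, the maximizers would form a compact set. Let $z$ be a maximizer farthest from the origin. Then $\varphi$ would be constant on the segment just found, which is impossible. Thus $\varphi\le0$. By local convexity, the zero set of $\varphi$ in $\Omega$ is open. It is also closed and non-empty, so $\varphi=0$ on $\Omega$. But a strut of positive weight passes through $\Omega$, and there $\varphi$ is not affine by \eqref{eq:local}. This is a contradiction.
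\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
(a) We construct a piecewise smooth transformation by induction on the number of clusters. For one cluster there is nothing to do.

\emph{Step 1: reaching a separating line.} Fix one cluster and place the others by orientation-preserving isometries. The placements with disjoint hulls form an open subset $M$ of a product of copies of the group of such isometries. At each point of $M$, Lemma~\ref{lem:cdr} gives a tangent vector along which all outer distances have positive derivative, once the motion of the fixed cluster is subtracted. This condition is open, and convex in the vector. A partition of unity therefore gives a smooth vector field on $M$ that satisfies it everywhere.

Follow the integral curve from $X$. The distances between hulls do not decrease, by \eqref{eq:id}. If the diameter of the data stayed bounded, the curve would remain in a compact subset of $M$. It would then exist for all positive times, with outer distances growing at a speed bounded away from zero, which is absurd. So at some time the diameter exceeds the sum of the diameters of the clusters. Project onto the line through a farthest pair. The projections of the hulls leave a gap. Hence some line misses all hulls and splits the clusters into two non-empty groups.

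\emph{Step 2: combining the groups.} By induction each group has a transformation of the required kind. Let $K$ bound the speeds of the points in both. Let $u$ be the unit normal of the line, pointing to the second group. Translating that group along $u$ increases all distances between the groups. Translate it so far that every vector $w$ from the first group to the second satisfies $\|w\|>R$ and $\ip{w}{u}\ge\|w\|/2$, at all stages of the two transformations and after any further translation along $u$. Now run both transformations while translating the second group with velocity $4Ku$. Then
\[
\ip{w}{\dot w}\ge4K\ip{w}{u}-2K\|w\|\ge0,
\]
as required.

(b) In general position, two sets that do not overlap have disjoint hulls. Indeed, a common point of the hulls would lie on a weakly separating line, and this would require three data points on that line.

Distances within a composite block are kept, by Lemma~\ref{lem:overlap}(b). The blocks have disjoint hulls, so (a) applies to the partition into blocks. This gives a continuous $\Gamma$-transformation that changes every distance between blocks.

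Once the blocks are far apart, choose a data point $p_B$ in each block $B$. Give $x_i\in B$ the velocity $p_B$ if $B$ is composite, and $p_B-(x_i-p_B)$ otherwise. Composite blocks are translated, and the others shrink. For points in different blocks $B,B'$, both the difference of positions and the difference of velocities are within a bounded distance of the long vector $p_B-p_{B'}$. So for a short time these distances increase, and we have a continuous $\Gamma$-transformation that changes every distance in a non-composite block. This proves the first claim and the description of locked clusterings.

A convex clustering is loose by (a). In a non-convex one, two clusters overlap, and they continue to do so by Lemma~\ref{lem:overlap}(a). Well separated clusters have disjoint hulls, so this clustering is not loose.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(a) Combine Theorems~\ref{thm:plane}(a) and~\ref{thm:loose}.

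(b) Consider a convex clustering with at least two clusters, at most two of them non-singletons. Choose two clusters that include the non-singletons. A hyperplane separates their hulls strictly, and after a small shift it misses all data points. It splits the clusters into two groups of the same kind. Step 2 above works in any dimension, so by induction the clustering is loose. Theorem~\ref{thm:loose} now gives the first claim.

Next let $\Gamma$ be coarse, with at least three non-singleton clusters. As $m\ge3$, we can take at least three of the numbers $r_C$ in Lemma~\ref{lem:core} positive. Then $E_C+E_{C'}\ne\R^m$ for any two clusters. For generic small vectors $t_C$, the flats $t_C+E_C$ with $r_C>0$ are therefore pairwise disjoint. Translate the core simplex of $C$ by $t_C$, and put the other elements of $C$ in a tiny ball around its gravity center $t_C$.

Put all clusters with $r_C=0$ in one more tiny ball, near $0$ and away from these flats. Fill the chosen positions in that ball cluster by cluster, in the order given by a generic linear functional. If the balls are small enough, all hulls are disjoint and the data set lies in $U_\Gamma$. So the clustering is convex and locked.

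The positions inside the at most $m+1$ balls are arbitrary. Arrange them into regular simplices whose common side is the least distance, with at most $m$ points left over in each ball. If $n\ge3(m+1)^2$, then $n-2m-m(m+1)\ge(m+1)^2$, so there are at least $m+1$ such simplices. Convexity is an open condition. We can thus use a neighborhood of this data set as $W_\Gamma$ in the proof of Theorem~\ref{thm:main}(b).

(c) Since $n\ge m+3\ge6$, there is a coarse partition $\Gamma^*$ into three non-singleton clusters. The construction in (b) gives a convex and locked $(X^*,\Gamma^*)$. Use it in the proof of Theorem~\ref{thm:threshold}. All other outputs of that function have the form $\Gamma_e$, and these are convex when no three points are collinear.
\end{proof}

\section{Discussion}

Earlier escapes from Kleinberg's theorem alter either the task or the transformations. Zadeh and Ben-David \cite{Zadeh} make the number of clusters part of the input. Ben-David and Ackerman \cite{BenDavid} place the axioms on a quality measure. Kuroda et al.\ \cite{Kuroda} show that all three axioms have satisfiable analogues for hierarchies. In our setting the output is a single partition, and the function chooses the number of clusters.

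Cohen-Addad et al.\ \cite{CohenAddad} require consistency only when an estimate of the number of clusters is unchanged. Strazzeri and S\'anchez-Garc\'ia \cite{Strazzeri} admit only transformations governed by one expansion function. K{\l}opotek and K{\l}opotek \cite{KK,KKdisc} use centric and motion consistency, which are modeled on $k$-means. Continuous consistency keeps every $\Gamma$-transformation that can be carried out gradually in the space of the data. Theorem~\ref{thm:main} measures exactly how much richness this restriction buys.

In the language of rigidity theory, a clustering is a tensegrity on the complete graph, with cables inside clusters and struts between them \cite{RW}. The contrast in Theorem~\ref{thm:convex} parallels the one for polygonal chains, which can always be opened in the plane \cite{CDR} but can be locked in space \cite{Biedl}.

Our constructions settle what the axioms permit, and we do not offer them as better algorithms. They use the indices of the points, as Kleinberg's definition allows, and they deliberately return clusterings that cannot be pulled apart. By Theorem~\ref{thm:loose}, the latter feature is unavoidable.

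One range of parameters remains open. We do not know whether Theorem~\ref{thm:main}(b) holds for $m+2\le n<m^2+4m+1$. Theorem~\ref{thm:threshold} shows that the antichain restriction already fails there, and Theorem~\ref{thm:repair} gives all coarse partitions from $n=4m+2$ on.

\section{Conclusions}

For large data sets in $\R^m$, continuous consistency confines Kleinberg's contradiction to the two trivial partitions and to partitions with more than $n-m$ clusters. All other partitions can be returned by one function, which may be chosen to follow a given algorithm up to a few points of a random sample. The contradiction stays in force for clusterings that can be pulled apart, and these include the outputs of $k$-means and all convex clusterings in the plane.

For the generation of test data this has two consequences. Planar data with convex clusters can always be transformed continuously, provided that rotations are used. And passing a test of continuous consistency says little about an algorithm unless its outputs are also checked for locking, since one misassigned point per cluster can leave nothing to test.

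\end{document}
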